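# Why Does Delay Robustness Require a Zero Graves–Lai Constant? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kang and Kumar (NeurIPS 2024) study interactive decision making with anonymous delayed rewards. Their main theorem says that, under four assumptions on the model class, a consistent algorithm can tolerate $\epsilon$-contamination of the delay distributions only if the Graves–Lai constant is zero. We give a short, elementary proof, valid for every $\epsilon>0$ and every delay mechanism: three of the assumptions already force every suboptimality gap to vanish. We make explicit one clause of the assumptions that the original proof uses, and show that the theorem is false without it. Two further results clarify the role of delays. With bounded rewards and finite delays, a consistent algorithm exists that needs no delay model. When rewards can be lost, a two-point argument gives the impossibility under a weaker hypothesis that permits positive gaps.

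## 1 Introduction

We consider Decision-Making with Structured Observations (DMSO) [2], a framework that contains bandits and episodic reinforcement learning. Rewards arrive after random delays, without a label saying which decision produced them. A learner may use a model of the delays to attribute rewards, and that model may be slightly wrong. The question is whether sub-polynomial regret survives such an error.

The main theorem of Kang and Kumar [1, Theorem 4.1] answers that it can survive only if the Graves–Lai constant [3, 4] is zero. Their argument has three lemmas. The first imports a change-of-measure inequality from [4], the second converts contamination of delays into contamination of rewards, and the third removes the suboptimal decisions from a sum of KL divergences.

In this paper we prove the theorem without any of these steps. Its assumptions involve a modulus $q$, and they imply that every suboptimality gap is at most $q(\delta)$ for every $\delta>0$. If $q(\delta)\to0$, as in all the examples of [1], the gaps are zero and so is the constant. For an arbitrary $q$, one application of bounded convergence finishes the proof. The whole argument is in Section 4.1 and uses no other result of this paper or of [1].

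One point about the statement needs care. The proof in [1] takes the alternatives supplied by its density assumption to be close in mean to the true model. We record this as clause (c) of Assumption 4.4. The clause costs nothing when the law of the observations does not depend on the model, as in bandits. In general the four assumptions as printed do not imply it, and the theorem is false without it (Example 4.6).

Since the proof never mentions delays, one may ask whether it misses the real reason for the theorem. Sections 4.2 and 5 address this question. We do not treat the separate sufficiency results of [1] for linear problems.

### 1.1 Related work

The closest work is [1], and we know of no other proof of its main theorem. The form of the Graves–Lai constant used there is due to Dong and Ma [4].

Our two supplementary results adapt known ideas. Pike-Burke et al. [5] handle anonymous feedback by playing one arm for a long block. Wang, Wang and Huang [6] let the blocks grow and obtain logarithmic regret without knowledge of the delays, provided certain tail sums are finite. Theorem 4.7 uses their growing blocks, with no tail condition and a weaker regret bound.

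That two laws close in total variation can be contaminated until they coincide is a standard argument in robust statistics; see Chen, Gao and Ren [7, Theorem 5.1]. Manegueu et al. [8] point out that delays can make bandit instances indistinguishable. Lancewicki et al. [9] prove lower bounds for reward-dependent delays, and Han [10, Theorem 6] obtains linear regret from instances that differ only in unreported rewards. Theorem 5.1 is this construction in the setting of [1].

## 2 Preliminaries

### 2.1 Decision-Making with Structured Observations

Let $\Pi$ be a finite set of decisions. As in [1], the model class is a product $\mathcal F=\prod_{\pi\in\Pi}\mathcal F_\pi$. Each $g_\pi\in\mathcal F_\pi$ is a joint law of an integrable real reward $r$ and an observation $o$. We write

- $g^o_\pi$ for the law of $o$;
- $g_\pi(\cdot\mid o)$ for the conditional law of $r$, and $m_{g_\pi}(o)$ for its mean;
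- $\mu_{g_\pi}=\int m_{g_\pi}\,dg^o_\pi$ for the mean reward;
- $\pi_g$ for an optimal decision of $g\in\mathcal F$, and $\Delta_g(\pi)=\mu_{g_{\pi_g}}-\mu_{g_\pi}$ for the gap of $\pi$.

The true model is $f\in\mathcal F$, and $\mu^\star=\max_\pi\mu_{f_\pi}$. Total variation distance is $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

### 2.2 Consistent algorithms and the Graves–Lai constant

In round $k$ an algorithm uses its history to choose $\pi_k$, possibly at random. Its regret under a model $g$ is
$$\mathrm{Reg}_g(n)=\mathbb E\sum_{k\le n}\Delta_g(\pi_k).$$
The algorithm is *consistent* if $\mathrm{Reg}_g(n)=o(n^p)$ for all $p>0$ and all $g\in\mathcal F$.

The *Graves–Lai constant* is $\mathcal C(f)=\lim_{n\to\infty}\mathcal C(f,n)$, where
$$
\mathcal C(f,n)=\min_{w\in[0,n]^\Pi}\Big\{\sum_\pi w_\pi\Delta_f(\pi)\ :\ \sum_\pi w_\pi D_{\rm KL}(f_\pi\|g_\pi)\ge1\ \text{ for all } g\in\mathcal F \text{ with }\pi_g\ne\pi_f\Big\}. \tag{1}
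$$
Here, as in [1], writing $\mathcal C(f)$ presupposes that (1) is feasible for large $n$.

## 3 Main Model: $\epsilon$-delay Robustness

Playing $\pi$ in round $k$ produces a fresh triple $(r_k,o_k,d_k)$, with $(r_k,o_k)\sim f_\pi$ and a delay $d_k\sim D_\pi$. The learner sees $o_k$ immediately. It sees $r_k$ in round $k+d_k$, as an unlabeled member of the multiset of rewards arriving then. It is given nominal delay laws $\widehat D_\pi$.

**Definition 3.1** ([1]). An algorithm is *$\epsilon$-delay robust* if it is consistent whenever $d_{TV}(D_\pi,\widehat D_\pi)\le\epsilon$ for all $\pi$.

The construction in [1, Appendix B.1] lets rewards and delays be dependent, and [1] does not say whether $d_k=\infty$ is allowed. Our proof of Theorem 4.1 is valid however these two choices are made. The later results specify the delays they admit.

## 4 Main Results

### 4.1 Negative Result: Delay Robustness Forces $\mathcal C(f)=0$

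The theorem and its assumptions are numbered as in [1].

**Theorem 4.1.** *Under Assumptions 4.2–4.5 below, for every $\epsilon>0$, an $\epsilon$-delay robust algorithm can exist only if $\mathcal C(f)=0$. In fact, Assumptions 4.2, 4.4 and 4.5 alone imply that $\Delta_f(\pi)=0$ for every $\pi$.*

Let $\mathcal D$ be the set of all conditional reward laws $g_\pi(\cdot\mid o)$, as $g$, $\pi$ and $o$ vary.

**Assumption 4.2.** There is a real function $q$ such that, for each $\delta>0$, two members of $\mathcal D$ whose means differ by at most $q(\delta)$ are within total variation distance $\delta$.

**Assumption 4.3** (not used in our proof). For each $\pi$ and almost every $o$, the divergence $D_{\rm KL}(f_\pi(\cdot\mid o)\|g_\pi(\cdot\mid o))$ does not decrease as $m_{g_\pi}(o)$ moves away from $m_{f_\pi}(o)$ on either side.

**Assumption 4.4** (Density). For each $\pi$ and each $\delta>0$ there is $g_\pi\in\mathcal F_\pi$ such that

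- (a) $\mu_{g_\pi}\ge\mu^\star$;
- (b) $|m_{g_\pi}(o)-m_{f_\pi}(o)|\le q(\delta)$ for $f^o_\pi$-almost every $o$;
- (c) $|\mu_{g_\pi}-\mu_{f_\pi}|\le r_o$, where $r_o$ is the radius in Assumption 4.5.

**Assumption 4.5.** There is $r_o\in(0,\infty]$ such that, for each $\pi$, every $g_\pi\in\mathcal F_\pi$ with $|\mu_{g_\pi}-\mu_{f_\pi}|\le r_o$ has $g^o_\pi=f^o_\pi$.

The printed form of Assumption 4.4 consists of (a) and (b). Clause (c) enters [1] in two steps. The note following the assumption asserts that a bound on the conditional means gives the same bound on the means. Appendix B.2 of [1] then applies the assumption with radius $\min\{q(\delta),r_o\}$, which is how equation (8) there is obtained. If the observation laws do not depend on the model, we may take $r_o=\infty$, and (c) says nothing.

**Proof of Theorem 4.1.** If all gaps vanish, the objective in (1) is identically zero, so $\mathcal C(f)=0$. Suppose then that $\Delta:=\Delta_f(\pi)>0$ for some $\pi$.

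Let $g^j_\pi$ be given by Assumption 4.4 with $\delta=1/j$. Write $m_j$ and $m$ for the conditional means of $g^j_\pi$ and $f_\pi$. By (c) and Assumption 4.5, $g^j_\pi$ has observation law $f^o_\pi$. Hence (a) and (b) give
$$
\Delta\ \le\ \mu_{g^j_\pi}-\mu_{f_\pi}\ =\ \int(m_j-m)\,df^o_\pi\ \le\ q(1/j)\qquad\text{for all } j\ge1. \tag{2}
$$
If $q(\delta)\to0$ as $\delta\to0$, this is already a contradiction.

For general $q$, we show that the integral still tends to zero. Assumption 4.2 has two consequences.

- *The sequence $q(1/j)$ is bounded.* Since $f_\pi$ and $g^1_\pi$ have different means, $\mathcal D$ has two distinct members. Once $1/j$ is smaller than their total variation distance, $q(1/j)$ is smaller than the distance between their means.
- *A bounded interval contains the means of only finitely many members of $\mathcal D$.* By (2), two members whose means differ by at most $\Delta$ are within total variation distance $1/j$ for every $j$, and so are equal.

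By these two facts and (b), for almost every $o$ the sequence $g^j_\pi(\cdot\mid o)$ takes only finitely many values. By (b) and Assumption 4.2, it converges to $f_\pi(\cdot\mid o)$ in total variation. It therefore equals $f_\pi(\cdot\mid o)$ for all large $j$. Thus $m_j-m\to0$ almost everywhere, with $|m_j-m|\le\sup_i q(1/i)<\infty$. By bounded convergence the integral in (2) tends to zero, contradicting $\Delta>0$. $\square$

Clause (c) cannot be removed.

**Example 4.6.** Let $\Pi=\{1,2\}$ and $o=r\in\{0,1\}$. Let each $\mathcal F_\pi$ consist of the three such laws with means $\frac14,\frac12,\frac34$, and let $f$ have means $(\frac12,\frac14)$. Take $q(\delta)=\min\{\delta,\frac18\}$ and $r_o=\frac18$.

In every model the conditional reward law is the point mass at $o$. This gives Assumptions 4.2 and 4.3 and clause (b). The law with mean $\frac34$ gives (a). Assumption 4.5 holds because distinct means differ by at least $\frac14$.

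Algorithm 1 below, run on the observations in place of the arriving rewards, is consistent whatever the delays are. On the other hand, (1) is feasible for large $n$ because $\mathcal F$ is finite, and the alternative with means $(\frac12,\frac34)$ forces $w_2\cdot\frac12\ln3\ge1$. Hence $\mathcal C(f)\ge1/(2\ln3)>0$.

### 4.2 Positive Result: Finite Delays Do Not Prevent Consistency

The following algorithm ignores the nominal delay laws.

> **Algorithm 1** (Growing blocks, after [5, 6]). For epochs $j=1,2,\dots$:
>
> 1. *Test.* In a fixed order, play each $\pi$ for $j^2$ consecutive rounds. Let $S_j(\pi)$ be the sum of all rewards that arrive during those rounds.
> 2. *Commit.* Play a maximizer of $S_j$ for $2^j$ rounds.

**Theorem 4.7.** *Suppose that rewards lie in $[0,1]$ and delays are almost surely finite. The delays may depend on the rewards and observations. Then Algorithm 1 has regret $O(\log^3 n)$, with a constant that depends on the model and the delay laws.*

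See Appendix A for the proof.

With bounded rewards and finite delays, then, an $\epsilon$-delay robust algorithm always exists. In this setting the implication in Theorem 4.1 is equivalent to the claim that the assumptions on $\mathcal F$ by themselves force $\mathcal C(f)=0$. Every correct proof must establish that claim, and ours does so directly.

## 5 Density at a Single Scale

Theorem 4.1 concerns arbitrarily small $\epsilon$, so it assumes density for every $\delta$. The argument in [1] uses only one value $\delta\le\epsilon$ for each $\epsilon$. One could therefore fix $\epsilon$ and assume density at that scale alone. This weaker assumption permits positive gaps, and the conclusion now depends on whether rewards can be lost.

### 5.1 Delays that may be infinite

**Theorem 5.1.** *Admit reward-dependent delays with values in $\{0,1,\dots,\infty\}$, and let Assumptions 4.2 and 4.5 hold. Suppose that some suboptimal $\pi$ has an alternative $g_\pi\in\mathcal F_\pi$ with $\mu_{g_\pi}>\mu^\star$ that satisfies (b) and (c) for one $\delta\le\epsilon$. Then no algorithm is $\epsilon$-delay robust, whatever the nominal delay laws are.*

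If every model has a unique optimal decision, as assumed in [4], then (a) is automatically strict for suboptimal $\pi$. Moreover, $\mathcal C(f)>0$ requires a suboptimal decision. So in that case density at a single scale suffices for robustness to imply $\mathcal C(f)=0$.

**Proof.** Let $g\in\mathcal F$ be $f$ with its $\pi$-coordinate replaced by $g_\pi$. By (c) and Assumption 4.5, $g^o_\pi=f^o_\pi$. By (b) and Assumption 4.2, the conditional reward laws are within distance $\delta$ almost everywhere. Integrating over $o$ gives $\tau:=d_{TV}(f_\pi,g_\pi)\le\epsilon$.

Let $\lambda$ be the measure whose density is the minimum of the densities of $f_\pi$ and $g_\pi$. It has mass $1-\tau$. Under $h\in\{f,g\}$, give the outcome $(r,o,d)$ of $\pi$ the law
$$
\lambda\otimes\widehat D_\pi+(h_\pi-\lambda)\otimes\mathbf 1_\infty ,
$$
where $\mathbf 1_\infty$ is the point mass at $\infty$. Its $(r,o)$-marginal is $h_\pi$. Its delay marginal is $(1-\tau)\widehat D_\pi+\tau\mathbf 1_\infty$, which is within $\epsilon$ of $\widehat D_\pi$. Give every other decision its nominal delay, independent of $(r,o)$.

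The measures $f_\pi-\lambda$ and $g_\pi-\lambda$ have the same observation marginal. Hence, once $r$ is erased on $\{d=\infty\}$, each decision has the same outcome law under $f$ and $g$. The learner never sees an erased reward. By induction on the round, its decisions have the same law under both models.

Let $N$ be the common expected number of plays of $\pi$ in $n$ rounds, and let $\gamma=\mu_{g_\pi}-\mu^\star>0$. Then
$$
\mathrm{Reg}_f(n)+\mathrm{Reg}_g(n)\ \ge\ \Delta_f(\pi)N+\gamma(n-N)\ \ge\ \min\{\Delta_f(\pi),\gamma\}\,n,
$$
so the regret cannot be sublinear under both models. $\square$

### 5.2 Finite delays

With finite delays, the single-scale statement is false.

**Example 5.2.** Fix any $\delta\in(0,1)$. Consider the bandit without observations given by
$$
\mathcal F_1=\{\mathrm{Ber}(\tfrac12)\},\qquad \mathcal F_2=\{\mathrm{Ber}(\tfrac{1-\delta}2),\ \mathrm{Ber}(\tfrac{1+\delta}2)\}.
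$$
Let $f_2$ be the law with the smaller mean and $g_2$ the other one. Assumptions 4.2, 4.3 and 4.5 hold with $q(t)=t$ and $r_o=\infty$. Assumption 4.4 holds at scale $\delta$ and at every larger scale. Program (1) has one constraint, which gives
$$\mathcal C(f)=\frac{\delta/2}{D_{\rm KL}(f_2\|g_2)}>0.$$
Yet by Theorem 4.7, Algorithm 1 is consistent under all finite delays.

The argument of [1] uses a single scale and a finitely supported contamination, so this example also shows that it has a gap. Specifically, Appendix B.1 of [1] asserts that a consistent algorithm plays the optimal decision in most rounds of every sufficiently late window of a fixed length. The test blocks of Algorithm 1 violate this assertion. The proof in Section 4.1 does not rely on it.

## 6 Conclusions

The necessity theorem of Kang and Kumar, with its assumptions read as its original proof uses them, follows from inequality (2) and bounded convergence. It needs no regret lower bound, divergence computation or contamination construction. The proof also shows that the assumptions are restrictive, since they leave no suboptimal decision. For bounded rewards and positive gaps, anonymous finite delays are compatible with consistency. Losing an $\epsilon$-fraction of the rewards rules it out when a strictly better alternative lies within that fraction.

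## A Proof of Theorem 4.7

We may assume that some gap is positive. Let $4\eta\le1$ be the smallest positive gap. Draw in advance independent outcomes $(r_{t,\sigma},o_{t,\sigma},d_{t,\sigma})$ for all rounds $t$ and decisions $\sigma$. Round $t$ uses the outcome with $\sigma=\pi_t$.

Fix an epoch $j$ and a decision $\pi$. The test block $B$ of $\pi$ is a deterministic interval of $L=j^2$ rounds. Put $G=\sum_{t\in B}r_{t,\pi}$. Let $Z$ count the pairs $(t,\sigma)$ for which exactly one of $t$ and $t+d_{t,\sigma}$ lies in $B$. A reward that appears in only one of the sums $S_j(\pi)$ and $G$ comes from such a pair, so
$$|S_j(\pi)-G|\le Z.$$

For a fixed $d$, at most $2\min\{d,L\}$ integers $t$ have exactly one of $t$ and $t+d$ in $B$. Since delays are finite, bounded convergence gives
$$
\frac{\mathbb EZ}{L}\ \le\ 2\sum_{\sigma\in\Pi}\mathbb E_{d\sim D_\sigma}\min\{d/L,\,1\}\ \longrightarrow\ 0\qquad(j\to\infty).
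$$
As $Z$ is a finite sum of independent indicators, $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$. Markov's inequality then yields, for all large $j$,
$$
\mathbb P(Z\ge\eta L)\ \le\ e^{-\eta L/2}\ \le\ e^{-2\eta^2L}.
$$
Hoeffding's inequality [11], for a sum of $L$ independent $[0,1]$-valued variables, gives
$$
\mathbb P\big(|G-L\mu_{f_\pi}|\ge\eta L\big)\ \le\ 2e^{-2\eta^2L}.
$$

Hence, for large $j$, with probability at least $1-3|\Pi|e^{-2\eta^2j^2}$ every $\pi$ satisfies $|S_j(\pi)/L-\mu_{f_\pi}|<2\eta$. On this event every maximizer of $S_j$ is optimal. Since $\sum_j2^je^{-2\eta^2j^2}<\infty$, the commit phases have finite total expected regret.

At most $1+\log_2n$ epochs begin by round $n$, so the test phases cost at most $|\Pi|(1+\log_2n)^3$. $\square$
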